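# Polynomial rates and lower bounds for Cesàro means of nonexpansive self-mappings in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

*MSC:* 47H09, 47H25, 46E30

*Keywords:* Cesàro means, nonexpansive mapping, rate of asymptotic regularity, approximate fixed points

**Abstract.** Let $T$ be a nonexpansive self-mapping of a bounded closed convex subset of a real $L^p$ space, $1<p<\infty$. We prove that the fixed point residual of its $n$th Cesàro mean is at most $cn^{-\alpha}$ times the diameter of the set, where $c,\alpha>0$ depend only on $p$. This follows from a Hölder estimate for convex hulls of approximate fixed points. Examples show that necessarily $\alpha\le\min\{1/p,1-1/p\}$; the best exponent is not determined for $p\neq2$. Finally, if $p$ is not an even integer and $T$ is only required to keep the first $n$ iterates in its domain, then no polynomial bound holds.

## 1. Introduction

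Let $X$ be a real Banach space and let $C\subset X$ be nonempty, bounded, closed and convex. A mapping $T:C\to X$ is *nonexpansive* if
$$\|Tx-Ty\|\le\|x-y\|,\qquad\forall x,y\in C,$$
and it is a *self-mapping* if $T(C)\subset C$. Its sets of *approximate fixed points* and its *Cesàro means* are
$$F_\varepsilon(T)=\{x\in C:\|x-Tx\|\le\varepsilon\},\qquad T_nx=\frac1{n+1}\sum_{i=0}^nT^ix .$$

In 1975, Baillon [2] showed that the Cesàro means of a nonexpansive self-mapping converge weakly in Hilbert spaces, and in 1978 he treated $L^p$ [3]. Bruck [4,5] isolated the following uniform statement.

**Theorem 1.1** (Bruck). *If $X$ is uniformly convex and $T:C\to C$ is nonexpansive, then $\sup_{x\in C}\|T_nx-T(T_nx)\|\to0$.*

Deepho, Martínez-Moreno, Sitthithakerngkiet and Kumam state this result for uniformly convex spaces [1, Lemma 2.4] and apply it to their hybrid method in Hilbert spaces. They examine speed of convergence only numerically. We ask how far the lemma can be strengthened outside Hilbert space.

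**Problem 1.** Does Theorem 1.1 hold in $L^p$ with a rate $O(n^{-\alpha})$, and how large can $\alpha$ be?

**Problem 2.** Is the convex hull of $F_\varepsilon(T)$ contained in $F_{c\varepsilon^\gamma}(T)$ for a fixed $\gamma>0$?

In Hilbert spaces both hold with exponent $1/2$; see the discussion in [6]. In 2022, Freund and Kohlenbach [6] extracted an explicit rate from Bruck's proof, and related rates are given in [7]. That proof iterates the modulus of convexity more and more often as the accuracy improves, so the rate in [6] is not polynomial, even in $L^p$. To our knowledge, no polynomial rate was known for any $p\ne2$.

In this paper, we answer the existence questions in both problems for every $1<p<\infty$. Let $\mathcal R_p(n)$ be the supremum of $\|T_nx-T(T_nx)\|$ over all nonexpansive self-mappings of closed convex subsets of $L^p(0,1)$ of diameter at most $1$, and all starting points. Theorem 3.1 and Example 5.1 give
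$$\tfrac1{24}(n+1)^{-\min\{1/p,\,1-1/p\}}\le\mathcal R_p(n)\le c_p(n+1)^{-\alpha_p},\qquad n\ge7,$$
with $\alpha_p>0$. Our exponent $\alpha_p$ is very small, and we do not close the gap.

When $p$ is not an even integer, Example 5.2 shows that the upper bound fails without the assumption $T(C)\subset C$. For such $p$, no argument that uses only nonexpansiveness on the convex hull of the iterates can give a polynomial rate. Our proof instead uses the resolvents of $T$ at all large parameters.

The modular in Section 2 is borrowed from the theory of the $p$-Laplacian [8]. The final sampling argument is Maurey's [9], and Bruck [5] makes a similar reduction. The perturbation of Euclidean norms in Example 5.2 follows Koldobsky [10].

## 2. Preliminaries

Fix $1<p<\infty$ and put $q=\max\{p,2\}$. We write $a\lesssim b$ if $a\le cb$ with $c>0$ depending only on $p$. Put
$$j(s)=|s|^{p-2}s,\qquad Jf=j\circ f,\qquad\langle f,g\rangle=\int fg .$$

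In this section $T:C\to C$ is nonexpansive, $C\subset L^p$ and $\operatorname{diam}C\le1$. For $\lambda>0$ and $x\in C$, the contraction principle gives a unique $z=R_\lambda x\in C$ with $z+\lambda(z-Tz)=x$. Put $d_\lambda x=x-R_\lambda x$. The resolvent $R_\lambda$ is nonexpansive, so $d_\lambda$ is $2$-Lipschitz. Moreover,
$$\|d_\lambda x\|\le\min\{1,\lambda\|x-Tx\|\},\qquad\|x-Tx\|\le3\|d_1x\|.\tag{2.1}$$
If $z=R_\lambda u$ and $z'=R_{\lambda'}u'$, accretivity of $I-T$ gives
$$\langle d_\lambda u,J(z'-z)\rangle\le\frac\lambda{\lambda'}\langle d_{\lambda'}u',J(z'-z)\rangle.\tag{2.2}$$

Define
$$\psi(e,s)=(|e|+|s|)^{p-2}|s|,\qquad\varphi(e,s)=\psi(e,s)|s|,\qquad Q_h(f)=\int\varphi(h,f),$$
with $\psi(0,0)=0$. The function $\varphi$ is homogeneous of degree $p$. It is nondecreasing in $|e|$ for $p\ge2$ and nonincreasing for $p<2$. Multiplying $e$ by $\tau\ge1$ changes it by a factor of at most $\tau^{|p-2|}$. Hölder's inequality gives
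$$Q_h(f)\le(\|h\|+\|f\|)^{p-1}\|f\|,\qquad \|f\|^2\le(\|h\|+\|f\|)^{2-p}Q_h(f)\ \ \text{if }p<2.\tag{2.3}$$

**Lemma 2.1.** *The following hold for all real arguments and all $\kappa>0$, where $c_\kappa$ depends only on $p,\kappa$.*

(i) *$j(e+s)-j(e)$ has the sign of $s$, and its absolute value is comparable to $\psi(e,s)$.*

(ii) *$\psi(e,s+t)\lesssim\psi(e,s)+\psi(e,t)$, and likewise for $\varphi$.*

(iii) *$\psi(e,s)|t|\le\kappa\varphi(e,s)+c_\kappa\varphi(e,t)$, and also with $\kappa$ and $c_\kappa$ interchanged.*

(iv) *$\varphi(e,s)\le\kappa\varphi(e,t)+c_\kappa\varphi(e+t,s)$.*

(v) *For some $c,c'>0$ depending only on $p$,*
$$s\,[j(e+s-a)-j(e-s+b)]\ge c\varphi(e,s)-c'|s|\big(\psi(e,a)+\psi(e,b)\big).$$

**Proof.** For (i), take $e=1$ by homogeneity. The relevant ratio is continuous and positive, with positive limits at $0$ and $\pm\infty$.

For $\tau>0$, the number $\psi(e,\tau s)$ lies between $\tau\psi(e,s)$ and $\tau^{p-1}\psi(e,s)$. This gives (ii). It also gives (iii), on comparing $|s|/|t|$ with a suitable constant.

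In (iv), the first term suffices when $|s|/|t|$ is small. Otherwise $|e|+|s|$ and $|e+t|+|s|$ are comparable.

For (v), add and subtract $j(e)$. If $|a|,|b|\le|s|/2$, apply (i). Otherwise both $\varphi(e,s)$ and the absolute value of the left side are $\lesssim|s|(\psi(e,a)+\psi(e,b))$. □

In particular,
$$|\langle v,J(h+f)-Jh\rangle|\lesssim Q_h(v)+Q_h(f).\tag{2.4}$$

**Lemma 2.2** (cf. [4]). *Let $0<\varepsilon\le1$. Every convex combination of at most $M$ points of $F_\varepsilon(T)$ lies in $F_{\varepsilon_M}(T)$, where $\varepsilon_M=c(p,M)\,\varepsilon^{q^{-M}}$.*

**Proof.** We use Xu's inequality [11],
$$\|a+e\|^q\ge\|a\|^q+q\|a\|^{q-p}\langle e,Ja\rangle+c\|e\|^q,\qquad c=c(p)>0.$$
Let $x,x+h\in F_\varepsilon(T)$, let $z=x+th$ with $t\in[0,1]$, and put $e=Tz-z$. Then
$$\|th+e\|\le t\|h\|+\varepsilon,\qquad\|(1-t)h-e\|\le(1-t)\|h\|+\varepsilon.$$
One of the numbers $\pm\langle e,Jh\rangle$ is nonnegative, so $\|e\|^q\lesssim\varepsilon$. Now use induction on $M$. □

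**Lemma 2.3** ([12]). *Let $U\in\mathbb R^K$ have independent coordinates with densities bounded by $A$. Every orthogonal projection of $U$ onto a line has density at most $\sqrt2A$. Every orthogonal projection onto a plane has density at most $cA^2$, where $c$ is absolute.*

Products and inequalities between vectors of $\mathbb R^K$ are taken coordinatewise, and $K\ge2$. For $y\in\mathbb R^K$ and $v\in(0,\infty)^K$, put
$$\sigma(v)=\min_{c\in\mathbb R}\|v(y-c)\|_2 .\tag{2.5}$$
This is nondecreasing and homogeneous of degree $1$ in $v$. The minimizer $c(v)$ satisfies $v\perp v(y-c(v))$.

Let $I=\prod I_i$ be a box whose sides have midpoints $m_i$ and lengths $\ell_i\in(0,1]$. Call $v$ *balanced* for $I$ if
$$\Big|\sum v_im_i\Big|\le\tfrac1{10}\|\ell v\|_2 .$$
In that case the section $I(v)=\{\xi\in I:\sum v_i\xi_i=0\}$ meets the interior of $I$. Finally, let $\eta$ have independent coordinates with density $3(1+s)^{-4}$ on $(0,\infty)$.

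**Lemma 2.4.** *Let $p<2$ and let $y$ be nonconstant.*

(i) *If $v$ is balanced and $\xi$ is uniform on $I(v)$, then $\sum v_i\xi_iy_i=H_0+\sigma(\ell v)Z$, where $Z$ has density $\lesssim e^{-|z|}$. The constant $H_0$ vanishes if $m=0$, and in general*
$$|H_0|\le\Big|\sum v_im_i(y_i-c(v))\Big|+\sigma(v).$$

(ii) *Let $t\in\mathbb R$. Suppose that on each $I_i$ the function $s\mapsto1+ts$ takes values in $(0,2]$ and varies by a factor of at most $5$. Let $V=u\eta$ with $u\in(0,\infty)^K$ fixed. On the event $\mathcal E$ that $V$ is balanced, choose $\xi$ uniformly on $I(V)$ and put*
$$H=\sum V_i\xi_iy_i,\qquad\chi=\max\{1,(|H|/\sigma(\ell V))^{p-2}\}.$$
*If $\xi^0$ is uniform on $I$ and independent of $V$, then for every Borel function $F\ge0$,*
$$\mathbb E\big[1_{\mathcal E}\,\chi\,F(V(1+t\xi))\big]\lesssim\mathbb E\,F(V(1+t\xi^0)).$$

**Proof.** (i) Write $\xi^0=m+\ell U$ and $b=\ell v$. The variable $Y=\langle b,U\rangle/\|b\|_2$ has variance $1/12$ and an even unimodal density bounded by $\sqrt2$. By Chebyshev's inequality, this density is at least $1/4$ on $[-1/8,1/8]$.

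The uniform measures on thin slabs around $I(v)$ converge weakly to the uniform measure on $I(v)$. Hence, for lower semicontinuous $G\ge0$,
$$\mathbb E\,G(\xi)\lesssim\liminf_{\iota\downarrow0}\frac{\|\ell v\|_2}{\iota}\,\mathbb E\Big[G(\xi^0);\ \Big|\sum v_i\xi_i^0\Big|<\iota\Big].\tag{2.6}$$

Put $Z=\langle b(y-c(b)),U\rangle/\sigma(b)$. Tilting the law of $U$ by $e^{\pm Z}$ keeps its coordinates independent with bounded densities, and $\mathbb Ee^{\pm Z}\le e^{1/8}$. By Lemma 2.3, the pair $(Y,Z)$ has density $\lesssim e^{-|z|}$. Now (2.6) gives the density bound on the section.

There the asserted identity holds with $H_0=\sum v_im_i(y_i-c(b))$. The bound for $H_0$ follows from
$$|c(b)-c(v)|\,\|b\|_2\le\|b(y-c(v))\|_2\le\sigma(v).$$

(ii) Condition on $V(1+t\xi^0)=v'$, and put $v_i=v_i'/(1+tm_i)$ and $b=\ell v$. Then $V_i$ is within a factor $5$ of $v_i$.

The variables $\xi_i^0$ remain independent. Their conditional densities are $\lesssim1/\ell_i$, because the density of $\eta_i$ changes by a bounded factor when its argument does. The map $s\mapsto v_i's/(1+ts)$ has derivative at least $v_i/10$ on $I_i$. Thus the variables $V_i\xi_i^0/b_i$ are independent with bounded densities.

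Put $S=\sum V_i\xi_i^0$ and $H^0=\sum V_i\xi_i^0y_i$. Apply Lemma 2.3 to the orthogonal vectors $b$ and $b(y-c(b))$. The conditional densities of $S$ and of $(S,H^0)$ are then $\lesssim1/\|b\|_2$ and $\lesssim1/(\|b\|_2\sigma(b))$, respectively. By (2.6) and Fatou's lemma,
$$\mathbb E\big[1_{\mathcal E}F(V(1+t\xi));\ |H|<\tau\sigma(\ell V)\big]\lesssim\min\{1,\tau\}\,\mathbb E\,F(V(1+t\xi^0))$$
for $0<\tau\le\infty$. This holds first for continuous compactly supported $F\ge0$, and therefore for Borel $F\ge0$. Since $2-p<1$, summation over $\tau=\infty,1,\frac12,\frac14,\dots$ with the weights given by $\chi$ proves (ii). □

The last lemma is used only in Example 5.2. It is a standard consequence of the expansion of the $p$-cosine transform in spherical harmonics.

**Lemma 2.5** (see [10]). *Suppose that $p$ is not an even integer. An even function on the unit sphere of $\mathbb R^d$ that is sufficiently close to $1$ in the $C^\infty$ topology has the form $\int|\langle x,\xi\rangle|^pb(\xi)\,d\xi$ with $b$ positive and continuous.*

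## 3. Main result

**Theorem 3.1.** *For every $1<p<\infty$ there are $c_p,\gamma>0$, depending only on $p$, with the following property. Let $C$ be a closed convex subset of a real $L^p$ space, with diameter $\Delta\in(0,\infty)$, and let $T:C\to C$ be nonexpansive. Then*
$$\overline{\operatorname{conv}}\,F_{\varepsilon\Delta}(T)\subset F_{c_p\varepsilon^\gamma\Delta}(T),\qquad\forall\varepsilon>0,\tag{3.1}$$
*and*
$$\|T_nx-T(T_nx)\|\le c_p\Delta\,(n+1)^{-\gamma/p},\qquad\forall x\in C,\ n\ge0.\tag{3.2}$$

**Proof.** By scaling, it suffices to treat sets of diameter at most $1$, with $\Delta$ replaced by $1$. We may assume $\varepsilon\le1$.

The plan is to write a convex combination as an average of others in which a random portion of the weights has been multiplied by a small number $r$. This costs a constant factor *independent of $r$*. Repetition leaves only boundedly many significant weights, and then Lemma 2.2 applies.

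**Step 1.** We bound the component of $d_\lambda x$ along a segment through $x$.

Let $0<\beta\le1/2$ and $0<\delta\le1$. Suppose that $x+th\in C$ and $Q_h(d_\mu(x+th))\le B\mu^\beta$ for all $|t|\le\delta$ and $\mu\ge1$. We claim that
$$|\langle d_\lambda x,Jh\rangle|\lesssim\delta^{-p}B\lambda^\beta,\qquad\lambda\ge1.\tag{3.3}$$

Put $L_0=4^{p+1}$, $t_k=2^{-k-1}\delta$, $x_0=x$ and $x_{k+1}=x_k+t_kh$. Let $v_k=d_{L_0^k\lambda}x_k$. We have $J(t_kh)=t_k^{p-1}Jh$ and $Q_{t_kh}\le t_k^{-1}Q_h$. Hence (2.2) and (2.4) give
$$\langle v_k,Jh\rangle-L_0^{-1}\langle v_{k+1},Jh\rangle\lesssim t_k^{-p}B(L_0^{k+1}\lambda)^\beta.$$
Multiply by $L_0^{-k}$ and sum. The left side telescopes because $\|v_k\|\le1$. The right side converges because $L_0^{1-\beta}\ge2^{p+1}$. Replacing $h$ by $-h$ completes the proof of (3.3).

**Step 2.** We compare $d_\lambda x$ with the displacements at four surrounding points.

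Let $0<r\le1/10$, let $g,H^+,H^-\in L^p$, and put $x^\pm=x\pm g$. Suppose that all the points below lie in $C$ and that, for all $\mu\ge1$ and both signs,
$$\begin{aligned}
Q_g(d_\mu(x+sg))&\le B\mu^\beta&&(|s|\le3),\\
Q_{H^\pm}(d_\mu(x^\pm+tH^\pm))&\le B\mu^\beta&&(|t|\le1+r/2),\\
Q_g(d_\mu(x^\pm+tH^\pm))&\le A\mu^\beta&&(|t|=1).
\end{aligned}\tag{3.4}$$
For $0<\rho<1$, let $Z_\rho$ be the set where, for at least one sign,
$$|H^\pm|<\rho|g|\quad\text{if }p\ge2,\qquad\qquad|g|<\rho|H^\pm|\quad\text{if }p<2.$$
Outside $Z_\rho$ we have $\varphi(g,\cdot)\le\rho^{-|p-2|}\varphi(H^\pm,\cdot)$.

Let $0<\kappa<1$. We claim that there is $\beta_0=\beta_0(p,r,\kappa,\rho)>0$ such that, if $0<\beta\le\beta_0$, then
$$Q_g(d_\lambda x)\lesssim(A+\kappa B)\lambda^\beta+c_\kappa Q_g(1_{Z_\rho}d_\lambda x),\qquad\lambda\ge1.\tag{3.5}$$
Here $c_\kappa$ depends only on $p$ and $\kappa$.

Fix $\lambda$ and absorb $\lambda^\beta$ into $A$ and $B$. We shall choose a large $L=L(p,r,\kappa,\rho)$, and then $\beta_0\le1/2$ with $L^{\beta_0}\le2$.

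We first record a general estimate. Suppose that
$$R_\mu u=x'-F,\qquad R_{L\mu}u_\pm=x'\pm h-F_\pm,$$
and put $v=d_\mu u$ and $v_\pm=d_{L\mu}u_\pm$. Apply (2.2) to the pairs $(u,u_+)$ and $(u,u_-)$. With (2.4), the sum of the two inequalities gives
$$\langle v,J(h+F-F_+)-J(h-F+F_-)\rangle\lesssim L^{-1}\Theta,\tag{3.6}$$
and the two inequalities taken separately give
$$|\langle v,Jh\rangle|\lesssim Q_h(v)+\Theta,\tag{3.7}$$
where
$$\Theta=Q_h(F)+\sum_\pm\big(|\langle v_\pm,Jh\rangle|+Q_h(v_\pm)+Q_h(F_\pm)\big).$$
We use this three times.

(a) Write $H=H^+$, and put
$$F_\pm=d_{L^2\lambda}(x^+\pm H),\qquad f=\tfrac12(F_++F_-),\qquad e=\tfrac12(F_--F_+).$$
The point $u=x^+-f$ is the midpoint of two resolvent values, so it lies in $C$. Put $v=d_{L\lambda}u$ and $F=f+v$. By (3.4), $Q_g(f)\lesssim A$ and $Q_H(f)+Q_H(e)\lesssim B$.

Apply (3.6) with $x'=x^+$, $h=H$, $\mu=L\lambda$ and $u_\pm=x^+\pm H$. Its left side is $\langle v,J(H+e+v)-J(H+e-v)\rangle$. Lemma 2.1(i) and Step 1 therefore give
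$$Q_{H+e}(v)\lesssim L^{-1}\big(r^{-p}B+Q_H(v)\big).$$
By Lemma 2.1(iv), $Q_H(v)\le\kappa'Q_H(e)+c_{\kappa'}Q_{H+e}(v)$. Choosing $\kappa'$ small and then $L$ large, we obtain
$$Q_H(v)\le\kappa\rho^{|p-2|}B.\tag{3.8}$$

(b) Keep $u,v,f,F$ and $\mu$, but now take $h=g$ and $u_\pm=x^+\pm g$, with the corresponding new $F_\pm$. By Step 1, $\Theta\lesssim B+Q_g(F)$. Write $v=F-f$ in (3.6). Lemma 2.1(v), followed by (i)–(iii), gives
$$Q_g(F)\lesssim Q_g(f)+B+L^{-1}Q_g(F).$$
For large $L$, this and (3.7) yield
$$Q_g(F)+Q_g(v)+|\langle v,Jg\rangle|\lesssim A+B.\tag{3.9}$$

(c) Denote the vectors $u,f,v$ just constructed by $u^+,f^+,v^+$. Construct $u^-,f^-,v^-$ at $x^-$ in the same way. Apply (3.6) with $u=x'=x$, $h=g$, $\mu=\lambda$ and $u_\pm=u^\pm$. With $d=d_\lambda x$, Lemma 2.1(v) and (3.9) give
$$Q_g(d)\lesssim L^{-1}(A+B+Q_g(d))+\sum_\pm\int\big(\psi(g,f^\pm)+\psi(g,v^\pm)\big)|d|.$$
We estimate the integrals by Lemma 2.1(iii).

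- For the terms with $f^\pm$, and for those with $v^\pm$ outside $Z_\rho$, put a small coefficient depending only on $p$ in front of $Q_g(d)$ and absorb it. By (3.8), what remains is $\lesssim A+\kappa B$.
- By (3.9), the terms with $v^\pm$ on $Z_\rho$ are $\lesssim\kappa(A+B)+c_\kappa Q_g(1_{Z_\rho}d)$.

Taking $L\ge1/\kappa$ large proves (3.5).

**Step 3.** We formulate the inequality for weights, and prove it for $p\ge2$.

Fix $y_1,\dots,y_K\in F_\varepsilon(T)$. Replace $C$ by the smallest closed convex $T$-invariant set containing them. This set is separable, so we may assume that the measure is $\sigma$-finite. For $w\in(0,\infty)^K$, put
$$|w|=\sum w_i,\qquad x(w)=\frac1{|w|}\sum w_iy_i,\qquad D_\lambda(w)=|w|\,d_\lambda x(w).$$
Define $\sigma(w)\in L^p$ pointwise by (2.5). Call $g$ *available* at $w$ if $g=\sum v_iy_i$ with $\sum v_i=0$ and $|v_i|\le w_i$. The functions $D_\lambda(w)$ and $\sigma(w)$, and all available $g$, have norm at most $|w|$. Set
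$$\Psi(w)=\sup_{\lambda\ge1}\lambda^{-\beta}\begin{cases}\sup\{Q_g(D_\lambda(w)):g\text{ available at }w\},&p\ge2,\\[2pt]\mathbb E\,Q_{\sigma(w\eta)}(D_\lambda(w\eta)),&p<2,\end{cases}$$
and $\Phi(w)=\sup_{0<u\le w}\Psi(u)$. The function $\Phi$ is nondecreasing and homogeneous of degree $p$. By (2.3), $\Phi(w)\lesssim|w|^p$.

Put $N=10^4$. Let $\zeta$ have independent coordinates, equal to $r$ with probability $1/(2N)$ and to $1$ otherwise. We claim that there is $c_0=c_0(p)\ge1$ with the following property: for each $r\in(0,1/10]$ there is $\beta=\beta(p,r)\in(0,1/2]$ such that
$$\Phi(w)\le c_0\,\mathbb E\,\Phi(\zeta w),\qquad\forall w.\tag{3.10}$$
By monotonicity and finiteness of $\Phi$, it suffices to prove
$$\Psi(w)\le\tfrac12c_0\,\mathbb E\,\Phi(\zeta w)+\tfrac12\Phi(w).\tag{3.11}$$

Let $a_i\in\{-1,0,1\}$ be independent, with $\mathbb P(a_i=1)=\mathbb P(a_i=-1)=1/(2N)$. Define a box $I^a$ by
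$$I_i^a=[-\tfrac14,\tfrac14]\ \text{ if }a_i=0,\qquad I_i^a=a_i[1-2r,1-r]\ \text{ otherwise}.$$
Fix $v\in(0,\infty)^K$. By Markov's inequality, outside an event of probability $(4/3+1600)/N$ we have
$$\sum_{a_i\ne0}v_i^2\le\tfrac34\|v\|_2^2,\qquad\Big|\sum v_im_i\Big|\le\tfrac1{40}\|v\|_2.$$
Thus $v$ is balanced for $I^a$ with probability at least $3/4$.

Let $\zeta_i^\pm=r$ if $a_i=\mp1$, and $\zeta^\pm_i=1$ otherwise. Both vectors $\zeta^\pm$ have the law of $\zeta$. For $\xi\in I^a$,
$$1\pm\xi\le2\zeta^\pm,\qquad r/2\le1+t\xi\le2\quad(|t|\le1+r/2).\tag{3.12}$$

Now let $p\ge2$, and normalize $|w|=1$. Fix $\lambda\ge1$ and an available $g_0$, and put $d=d_\lambda x(w)$. Matching the positive and negative coefficients of $g_0$, write $g_0=\sum\pi_{ik}(y_i-y_k)$ with $\pi_{ik}\ge0$. Every subsum is available at $w$.

Colour the indices independently and uniformly with $N$ colours. Grouping the terms by the colours of $i$ and $k$ divides $g_0$ into $N^2$ subsums. For one of them, which we write as $10g$,
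$$Q_{g_0}(d)\lesssim Q_g(d).\tag{3.13}$$
Generate $a$ by choosing one colour uniformly and giving independent random signs to the indices of that colour. With probability at least $1/2$, this colour differs from the two colours used in $g$, and $w$ is balanced for $I^a$. Fix such an outcome and a point $\xi\in I^a(w)$. Put
$$H^+=H^-=H=\sum w_i\xi_iy_i+\tau g.$$
Averaging over $\tau\in[0,1]$ gives a value of $\tau$ with $Q_g(1_{Z_\rho}d)\le2\rho\,Q_g(d)$.

Every point in (3.4), with $x=x(w)$, has the form $x(w')$ with $|w'|=1$ and $rw/2\le w'\le2w$. Moreover, $w_i'\ge w_i/2$ when $a_i=0$. Hence $g$ and $rH/2$ are available at $w'$. At each of the four points in the last line of (3.4), $w'\le2\zeta^+w$ or $w'\le2\zeta^-w$. Therefore (3.4) holds with
$$A\lesssim\Phi(\zeta^+w)+\Phi(\zeta^-w),\qquad B\lesssim r^{2-p}\Phi(w).$$

Given $\kappa$, choose $\rho$ so small that the last term of (3.5) is absorbed, and take $\beta=\beta_0$. By (3.13),
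$$\lambda^{-\beta}Q_{g_0}(d)\lesssim\Phi(\zeta^+w)+\Phi(\zeta^-w)+\kappa r^{2-p}\Phi(w).$$
Average over the favourable outcomes, and choose $\kappa$ small in terms of $p$ and $r$. This proves (3.11).

**Step 4.** We prove (3.11) for $p<2$.

Let $W=w\eta$. Choose $\theta$ uniformly on the section of $[-1/6,1/6]^K$ given by $\sum W_i\theta_i=0$, and put
$$g=\sum W_i\theta_iy_i,\qquad W^s=W(1+s\theta).$$
For each of $V=W^{1}$ and $V=W^{-1}$, choose $a$ conditioned on $V$ being balanced for $I^a$. Then choose $\xi$ uniformly on $I^a(V)$, and put $H^\pm=\sum V_i\xi_iy_i$. All these changes of weights preserve the sum $|W|$.

We apply Step 2 in the product $L^p$ space, with the probability measure $|W|^p\,d\mathbb P/\mathbb E|W|^p$ on the new factor. The convex set consists of the $C$-valued random variables, on which $T$ and its resolvents act pointwise. The base point is $x(W)$, and the directions are $g/|W|$ and $H^\pm/|W|$. Up to the common factor $\mathbb E|W|^p$, the modulars in (3.4) and (3.5) become $\mathbb EQ_g(D_\mu(\cdot))$ and $\mathbb EQ_{H^\pm}(D_\mu(\cdot))$.

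To check (3.4), we apply Lemma 2.4 at each point of the original measure space and then integrate. Where all the $y_i$ agree, $g=H^\pm=\sigma=0$. There we need only the inequality of Lemma 2.4(ii) with $\chi$ replaced by $1$, which does not involve $y$.

*First line.* Since $\sigma(W^s)\lesssim\sigma(W/3)$, Lemma 2.4(ii) gives
$$\mathbb EQ_g(D_\mu(W^s))\lesssim\mu^\beta\Phi(2w),\qquad|s|\le3.$$

*Second line.* By Lemma 2.4(ii), the law of $V$ is bounded by a constant times a mixture of the laws of $u\eta$ with $u\le2w$. So we may replace $V$ by such a vector $u\eta$. Replacing the conditioning of $a$ by the indicator of balance costs a factor of at most $2$.

Put $V'=V(1+t\xi)$. By (3.12), $\sigma(V')\le(2/r)\sigma(\ell V)$. A second application of Lemma 2.4(ii), with $a$ fixed, gives
$$\mathbb EQ_{H^\pm}(D_\mu(V'))\lesssim r^{p-2}\mu^\beta\Phi(4w),\qquad|t|\le1+r/2.$$

*Third line.* Let $|t|=1$. Since $\sigma(V')\le4\sigma(W)$, we have
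$$\varphi(g,D_\mu(V'))\lesssim\max\{1,(|g|/\sigma(W/3))^{p-2}\}\,\varphi(\sigma(V'),D_\mu(V')).$$
Apply Lemma 2.4(ii) to the passage from $W$ to $V$, with $F(V)$ the conditional expectation of the last factor given $V$. Then remove the conditioning of $a$ as above, and apply the lemma to the passage from $V$ to $V'$, using only $\chi\ge1$. No constant depending on $r$ enters. By (3.12),
$$\mathbb EQ_g(D_\mu(V'))\lesssim\mu^\beta\,\mathbb E\Phi(4\zeta w).$$

Thus (3.4) holds with $A\lesssim\mathbb E\Phi(\zeta w)$ and $B\lesssim r^{p-2}\Phi(w)$.

It remains to estimate the two modulars in (3.5). Condition on $W$, and work at a point where $\sigma=\sigma(W)>0$. Then $D=D_\lambda(W)$ is a fixed number. By Lemma 2.4(i), $g/\sigma$ has bounded density and bounded second moment. Hence $\mathbb E[\varphi(g,D)\mid W]$ is comparable to $\varphi(\sigma,D)$.

Before conditioning on balance, the midpoints $m_i$ of $I^a$ are independent, centred and bounded by $1$. So Lemma 2.4(i) also gives $\mathbb E[(H^\pm)^2\mid W,\theta]\lesssim\sigma^2$. On $Z_\rho$, either $|g|<\sqrt\rho\,\sigma$ or one of $|H^\pm|$ exceeds $\sigma/\sqrt\rho$. Consequently,
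$$\mathbb E[1_{Z_\rho}\varphi(g,D)\mid W]\lesssim\big(\rho^{(p-1)/2}+\rho\big)\varphi(\sigma,D).$$
Both conclusions are trivial where $\sigma=0$. Therefore (3.5) gives
$$\Psi(w)\lesssim\mathbb E\Phi(\zeta w)+\big(\kappa r^{p-2}+c_\kappa\rho^{(p-1)/2}\big)\Phi(w).$$
Choose $\kappa$, then $\rho$, and then $\beta=\beta_0$. This proves (3.11), and hence (3.10), for every $p$.

**Step 5.** We iterate (3.10), starting from $\mathbf 1=(1,\dots,1)$.

Since $c_0$ does not depend on $r$, we can choose an integer $M$ and $r\in(0,1/10]$ with
$$c_0e^{-M/(16N)}\le\tfrac12,\qquad c_0r^{1/(4N)}\le\tfrac12.$$
Now $M$, $r$ and $\beta$ depend only on $p$. For each integer $k\ge0$, (3.10) gives
$$\Phi(\mathbf 1)\le c_0^k\,\mathbb E\,\Phi(r^{n_1},\dots,r^{n_K}),$$
where the $n_i$ are independent binomial variables with parameters $k$ and $1/(2N)$.

Call $i$ *heavy* if $n_i<k/(4N)$. By Chernoff's bound, the probability of at least $M$ heavy indices is at most $K^Me^{-Mk/(16N)}$. On that event we use the bound $\Phi\lesssim K^p$.

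Suppose that there are fewer than $M$ heavy indices. For any $W\in(0,\infty)^K$, let $b$ be the sum of its remaining coordinates. If there is a heavy index, then $x(W)$ is within $b/|W|$ of a convex combination of the heavy $y_i$. By Lemma 2.2 and (2.1),
$$\|D_\lambda(W)\|\le2b+|W|\min\{1,\lambda\varepsilon_M\}\le2b+|W|(\lambda\varepsilon_M)^\beta.$$
If there is no heavy index, the same bound holds because $b=|W|$. Hence (2.3) gives
$$\Phi(r^{n_1},\dots,r^{n_K})\lesssim K^p\big(r^{k/(4N)}+\varepsilon_M^\beta\big).$$
Altogether,
$$\Phi(\mathbf 1)\lesssim K^{p+M}\big(2^{-k}+c_0^k\varepsilon^{\beta q^{-M}}\big).$$
Take the largest $k$ with $(2c_0)^k\le\varepsilon^{-\beta q^{-M}}$. Then, for some $\gamma_0=\gamma_0(p)>0$,
$$\Phi(\mathbf 1)\lesssim K^{p+M}\varepsilon^{\gamma_0}.\tag{3.14}$$

**Step 6.** We prove (3.1).

Put $\bar y=x(\mathbf 1)$. For $p\ge2$, taking $g=0$ and $\lambda=1$ gives $K^p\|d_1\bar y\|^p\le\Phi(\mathbf 1)$.

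For $p<2$, (2.3) gives $\mathbb E\big[|\eta|^p\|d_1x(\eta)\|^2\big]\lesssim\Phi(\mathbf 1)$. Since $L^p$ has type $p$ and $\operatorname{diam}C\le1$,
$$\mathbb E\big[|\eta|^p\|x(\eta)-\bar y\|^2\big]\le\mathbb E\Big\|\sum(\eta_i-\mathbb E\eta_i)(y_i-\bar y)\Big\|^p\lesssim K.$$
Also $\mathbb E|\eta|^p\ge(K/2)^p$, so $\|d_1\bar y\|^2\lesssim K^{-p}\Phi(\mathbf 1)+K^{1-p}$. In both cases, (2.1) and (3.14) yield
$$\|\bar y-T\bar y\|\lesssim(K^M\varepsilon^{\gamma_0})^{1/q}+K^{-(p-1)/2}.\tag{3.15}$$

Now let $x\in\operatorname{conv}F_\varepsilon(T)$. Sample $y_1,\dots,y_K$ independently according to a convex representation of $x$. Since $L^p$ has type $\min\{p,2\}$, some sample satisfies
$$\|x-\bar y\|\lesssim K^{-\min\{1/2,\,1-1/p\}}.$$
Combine this with (3.15), and take $K=\lceil2\varepsilon^{-\gamma_0/(2M)}\rceil$. We obtain $\|x-Tx\|\le c_p\varepsilon^\gamma$ with $\gamma=\gamma(p)>0$. The estimate passes to the closure, which proves (3.1).

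**Step 7.** Finally, we prove (3.2).

Give $(L^p)^{n+1}$ the norm $\big(\frac1{n+1}\sum\|z_i\|^p\big)^{1/p}$, so that it is again an $L^p$ space. The set $C^{n+1}$ has diameter at most $1$. Its self-mapping
$$\widetilde T(z_0,\dots,z_n)=(Tz_n,Tz_0,\dots,Tz_{n-1})$$
is nonexpansive and commutes with cyclic shifts.

The vector $(x,Tx,\dots,T^nx)$ and its cyclic shifts belong to $F_\varepsilon(\widetilde T)$ with $\varepsilon=(n+1)^{-1/p}$. Their average is $(T_nx,\dots,T_nx)$, whose residual is $\|T_nx-T(T_nx)\|$. Hence (3.2) follows from (3.1). □

## 4. Consequences

Let $1<p<\infty$, and let $c_p,\gamma$ be as in Theorem 3.1. We begin with a quantitative demiclosedness principle.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, let $x_k\in C$ converge weakly to $x$, with $\limsup\|x_k-Tx_k\|\le\varepsilon\Delta$. Then $\|x-Tx\|\le c_p\varepsilon^\gamma\Delta$.*

**Proof.** By Mazur's theorem, $x\in\overline{\operatorname{conv}}\,F_{\varepsilon'\Delta}(T)$ for every $\varepsilon'>\varepsilon$. Apply (3.1). □

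**Corollary 4.2.** *Let $C\subset L^p$ be closed and convex, possibly unbounded. If $T:C\to C$ is nonexpansive and $Ty=y$, then*
$$\|T_nx-T(T_nx)\|\le2c_p\|x-y\|(n+1)^{-\gamma/p},\qquad\forall x\in C.$$

**Proof.** Apply (3.2) on the invariant set $\{z\in C:\|z-y\|\le\|x-y\|\}$. □

The next corollary concerns the iteration of Shimizu and Takahashi [13].

**Corollary 4.3.** *Under the assumptions of Theorem 3.1, let $u,x_0\in C$, $\alpha_n\in[0,1]$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n$. Then*
$$\|x_{n+1}-Tx_{n+1}\|\le\Delta\big(2\alpha_n+c_p(n+1)^{-\gamma/p}\big).$$

**Proof.** We have $\|x_{n+1}-T_nx_n\|\le\alpha_n\Delta$, and $I-T$ is $2$-Lipschitz. □

## 5. Examples and lower bounds

The first example shows that the Hilbert space rate $n^{-1/2}$ fails for every $p\ne2$. It also shows that the best exponent tends to $0$ as $p\to1$ or $p\to\infty$.

**Example 5.1.** Let $n\ge7$. Both spaces below embed isometrically in $L^p(0,1)$.

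(a) In $\ell^p_2$, let $C=[-1,1]\times[0,1]$ and
$$T(s,t)=\Big(-\big(1-\tfrac1n\big)s,\ n^{-1/p}\big(\tfrac14-|s|\big)_+\Big).$$
This is a nonexpansive self-mapping, because $(1-1/n)^p+1/n\le1$. Let $x=(1,0)$. Since $(1-1/n)^n\ge1/4$, we have
$$T^ix=\big((-1)^i(1-1/n)^i,0\big),\qquad i\le n.$$
Thus $T_nx=(s,0)$ with $|s|\le1/(n+1)\le1/8$. Hence $\|T_nx-T(T_nx)\|\ge n^{-1/p}/8$, while $\operatorname{diam}C\le3$.

(b) In $\ell^p_{n+1}$, let $C=\{z\ge0:\sum_{i=0}^nz_i\le1\}$ and $\tau=1/(2n+2)$. Define
$$(Tz)_0=0,\qquad(Tz)_i=(z_{i-1}-\tau)_+\quad(1\le i\le n).$$
This is a nonexpansive self-mapping, and $T^ie_0=(1-i\tau)e_i$ for $i\le n$. Every coordinate of $z=T_ne_0$ is at least $\tau$, so the coordinates of $z-Tz$ sum to at least $1/2$. By Hölder's inequality, $\|z-Tz\|\ge\frac12(n+1)^{-(1-1/p)}$, while $\operatorname{diam}C\le2$.

After scaling, (a) and (b) give the lower bound for $\mathcal R_p(n)$ stated in the introduction.

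The second example shows that the assumption $T(C)\subset C$ cannot be dropped.

**Example 5.2.** *Suppose that $p\in(1,\infty)$ is not an even integer, and let $k\ge1$. There are a simplex $S\subset L^p(0,1)$, a point $x\in S$ and $c>0$ with the following property. For every large $n$, there is a nonexpansive $T:S\to L^p(0,1)$ such that $x,Tx,\dots,T^nx\in S$ and*
$$\|T_nx-T(T_nx)\|\ge c\,n^{-2^{-k-1}}.$$

**Proof.** Let $S$ be the standard simplex in Euclidean $\mathbb R^K$, where $K=2^k+1$, and let $o$ be its centre. In this proof $|\cdot|$ is the Euclidean norm. Let $S_i$ consist of the points of $S$ with at most $2^i$ nonzero coordinates. Then $o\notin S_k$, and every segment with ends in $S_{i-1}$ lies in $S_i$.

*Auxiliary functions.* Let $Z\subset S\setminus S_i$ be compact. We claim that there are finitely many smooth functions $f_l$ vanishing near $S_{i-1}$, and odd $1$-homogeneous functions $b_l$ that are smooth off the origin, such that
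$$\sum_lb_l(h)\langle\nabla f_l(z),h\rangle\ge1_Z(z)|h|^2,\qquad\forall z,h\in\mathbb R^K.\tag{5.1}$$

Fix $z_0\in Z$ and a unit vector $h_0$. One of the rays $z_0\pm[0,\infty)h_0$ misses $S_{i-1}$. Since (5.1) is even in $h$, we may assume that it is the positive ray. Choose a small closed ball $B$ around $z_0$ and a narrow closed circular cone $\Gamma$ around $h_0$ such that $B+\Gamma$ misses $S_{i-1}$.

Let $f$ be the convolution of $1_\Gamma$ with a smooth nonnegative function that is supported in $B$ and positive at $z_0$. Then $f$ is nondecreasing in all directions of $\Gamma$, and $\langle\nabla f(z_0),h_0\rangle>0$. Choose $b$ odd, $1$-homogeneous, smooth off the origin, supported in $\Gamma\cup(-\Gamma)$, nonnegative on $\Gamma$ and positive at $h_0$. Then $b(h)\langle\nabla f(z),h\rangle$ is nonnegative everywhere and positive near $(z_0,h_0)$. Compactness and rescaling prove (5.1).

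Let $v_{k+1}$ be a smooth scalar function that vanishes near $S_k$ and has $v_{k+1}(o)=1$. Its associated function $b$ is $0$. For $i=k,\dots,1$, apply the claim to $Z_i=S\cap\operatorname{supp}v_{i+1}$, and let $v_i$ be the vector of the resulting functions $f_l$. Let $\mathbb R^d$ have one coordinate for each component of $v_1,\dots,v_{k+1}$.

*The norm.* Choose a smooth function $\omega$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On $\mathbb R^K\times\mathbb R^d$, put
$$\|(h,u)\|^2=|h|^2+|u|^2-2\kappa\,\omega\big(|u|^2/|h|^2\big)\sum_lu_lb_l(h),$$
where the last term is $0$ when $h=0$. This perturbation is even, $2$-homogeneous and smooth off the origin. By Lemma 2.5, for a small fixed $\kappa>0$ we obtain a normed space that embeds isometrically in $L^p(0,1)$. Identify $S$ with $S\times\{0\}$.

*The mapping.* Choose $\Lambda>0$ with $|Dv_i(z)h|^2\le\Lambda|h|^2$ for all $z\in S$ and all $i$. For small $\delta>0$, put
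$$a_{k+1}=\delta,\qquad a_i=\Lambda a_{i+1}^2/\kappa\quad(1\le i\le k),\qquad\varepsilon=\Lambda a_1^2.$$
Thus $\varepsilon$ is a constant multiple of $\delta^{2^{k+1}}$. Define
$$Gz=\big(o+(1-\varepsilon)(z-o),\ a_1v_1(z),\dots,a_{k+1}v_{k+1}(z)\big).$$
For small $\delta$, we have $\varepsilon\le1/2$, and the cutoff $\omega$ equals $1$ at $DG(z)h$. By (5.1), for $z\in S$ and $|h|=1$,
$$\|DG(z)h\|^2\le(1-\varepsilon)^2+\Lambda a_1^2+\sum_{i=1}^k\big(\Lambda a_{i+1}^2-2\kappa(1-\varepsilon)a_i\big)1_{Z_i}(z)\le1.$$
Hence $G$ is nonexpansive on $S$. So is $T=G\circ U$, where $U$ permutes the coordinates of $\mathbb R^K$ cyclically. Moreover, $\|To-o\|\ge\delta$.

All the $v_i$ vanish within some distance $r_0>0$ of the vertices, and $r_0$ does not depend on $\delta$. For large $n$, choose $\delta$ so that $\varepsilon=r_0/(2n)$, and let $x$ be a vertex. Then
$$T^ix=o+(1-\varepsilon)^iU^i(x-o)\in S,\qquad0\le i\le n.$$
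The partial sums of $U^i(x-o)$ have norm at most $K$. Summation by parts gives $\|T_nx-o\|\le K/(n+1)$. Therefore
$$\|T_nx-T(T_nx)\|\ge\delta-\frac{2K}{n+1}.$$
Since $\delta$ is a constant multiple of $n^{-2^{-k-1}}$, the assertion follows. □

We do not know the best exponent in (3.2) for $p\ne2$, nor whether Example 5.2 has an analogue for $p=4,6,\dots$.
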